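\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bR}{\overline{R}}
\newcommand{\bp}{\overline{\pi}}

\begin{document}
\title{\bf A Black--Scholes counterexample to the existence of classical equilibrium reinsurance and investment strategies under random risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper asks whether an insurer who maximizes an expected certainty equivalent has a time-consistent strategy when her possible utilities are not all of power or exponential type. We show that a classical one need not exist, even in the Black--Scholes market with two smooth, strictly concave utilities. Given $0<2\gamma<\overline\gamma<1$, we construct a utility with relative risk aversion in $[\gamma,\overline\gamma]$ and mix it with the power utility of risk aversion $\gamma$, which receives a small probability. The resulting problem has a finite critical horizon. A classical equilibrium exists on shorter horizons, and none exists on longer ones. Here a classical equilibrium is a continuous feedback, locally Lipschitz in the payoff-relevant wealth, whose expected utilities are of class $C^{1,2}$. No ansatz or growth condition is imposed. The conclusion holds for every linear delay rule of the usual form, and also without delay, although each of the two utilities alone has a smooth optimal strategy with bounded leverage on every horizon.
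\\ \ \\
\noindent{\bf Keywords}: Reinsurance and investment; random risk aversion; delay; time-inconsistency; extended HJB system; nonexistence.
\\ \ \\
\noindent{\bf AMS Subject Classification:} 93E20, 91G10, 91G05, 35K55.
\end{abstract}

\section{Introduction}
An insurer who chooses a retention level and a portfolio rarely knows her risk aversion exactly. Desmettre and Steffensen \cite{DS} proposed to treat it as random and to maximize the average of the corresponding certainty equivalents. This criterion is nonlinear in expectations and hence time-inconsistent. Following Strotz \cite{Strotz}, one looks for a feedback from which the insurer never wishes to deviate over a short period. Such equilibria are described by an extended Hamilton--Jacobi--Bellman (HJB) system; see Bj\"ork et al.\ \cite{BKM} and Yong \cite{Yong}.

Kang, Gou and Huang brought this criterion to reinsurance, first under stochastic volatility \cite{KGH1} and then with delay \cite{KGH2}. Their verification theorems, like that of \cite{DS}, allow general utilities but presuppose a smooth solution of the system. Solutions are produced for exponential and power utilities, where wealth can be separated from the other variables. For power utilities and deterministic coefficients, Liang et al.\ \cite{LWX} proved existence and uniqueness of deterministic equilibria under conditions on the law of risk aversion, and Cheng et al.\ \cite{CLWX} found all such equilibria. By \cite{CLWX}, one exists on every horizon if the risk aversion is bounded and bounded away from zero. It can fail to exist on long horizons if risk-neutral types are present.

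The general theory does not cover other utilities. Lei and Pun \cite{LP} proved local solvability of equilibrium HJB equations with controlled diffusion. Wang et al.\ \cite{WYZZ} constructed relaxed equilibria when only the drift is controlled. For non-exponential discounting, L\"u et al.\ \cite{LMW1} obtained global classical solutions under uniform ellipticity. They also showed in \cite{LMW2} that continuous equilibria can fail to exist when the diffusion degenerates. In these works the inconsistency comes from dependence on the initial time or state, not from a nonlinear function of expectations.

It is therefore natural to ask whether the restriction to exponential and power utilities in \cite{DS,KGH1,KGH2} is only a matter of computation. The most favourable test case has constant market coefficients and two smooth concave utilities whose relative risk aversions are bounded and bounded away from zero. We prove that a classical equilibrium can fail to exist even there. To our knowledge, no such example was known.

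The mechanism is as follows. A strategy that suits one type can make the other type's expected utility \emph{convex} in wealth. As the horizon grows, the criterion shifts weight to this second type, until the weighted risk aversion cannot remain positive. A shift of weight towards the least risk-averse type is already visible in \cite{DS,CLWX}, but the convexity cannot occur for their solutions. Three difficulties stand between this picture and a proof. Firstly, all certainty equivalents equal wealth at maturity, so the harmful configuration has to be created by the equation itself. Secondly, there is no comparison principle for the system, and the feedback is not known to be bounded, so a disturbance might travel arbitrarily fast and remove the configuration. Thirdly, the feedback might nearly vanish at many wealth levels and thereby stop the shift of weight.

The contributions of this paper are threefold: (i) we construct a two-type problem with a positive and finite critical horizon for classical equilibria (Theorem \ref{main}); (ii) for these problems we derive a priori estimates that need no bound on the feedback or its derivatives; (iii) we show that the conclusion holds for all delay parameters, without the restrictions used in \cite{KGH2} to make the problem finite-dimensional. The result is a counterexample with risk aversions below one. It concerns classical feedbacks of the payoff-relevant wealth, and it does not exclude equilibria in a weaker sense.

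Section 2 presents the model, and Section 3 states the main result. Section 4 constructs the preferences. Section 5 gives the a priori estimates, and Section 6 completes the proof. Section 7 concludes, and the Appendices contain the proofs of the auxiliary results.

\section{Model setup}
We use the Black--Scholes version of the model in \cite{KGH2}. Let $W=(W_1,W_2)$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions, and let $T>0$.

\subsection{Surplus process and financial market}
Under the retention level $q(t)\ge0$, the surplus has increments $a[\eta+\eta_2q(t)]\dd t+bq(t)\dd W_1(t)$, where $a,b,\eta_2>0$ and $\eta\le0$. The interest rate is $r$, and the stock has constant drift $\mu>r$ and volatility $\sigma>0$. If the amount $\Pi(t)$ is held in the stock, the controlled gains are
\[
\dd G(t)=\big(bq(t),\sigma\Pi(t)\big)\cdot\big(\theta\,\dd t+\dd W(t)\big),\qquad
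\theta=\Big(\frac{a\eta_2}{b},\frac{\mu-r}{\sigma}\Big).
\]

\subsection{Wealth process with delay}
Let $h,\alpha,\beta,B,C\ge0$ and $A=r-B-C$. Given a continuous history on $[-h,0]$, wealth follows
\begin{equation}\label{sdde}
\dd\widetilde X(t)=\big[A\widetilde X(t)+BM_1(t)+C\widetilde X(t-h)+a\eta\big]\dd t+\dd G(t),\qquad
M_1(t)=\int_{-h}^0e^{\alpha s}\widetilde X(t+s)\dd s.
\end{equation}
The terminal reward is $\widetilde X(T)+\beta M_1(T)$. The \emph{effective wealth} $X(t)$ is the reward that would result from taking $q=\Pi=0$ after time $t$. It is an affine function of the path of $\widetilde X$ on $[t-h,t]$, and $X(T)$ is the actual reward.

\begin{lemma}\label{delay}
There is a deterministic continuous function $\kappa>0$ on $[0,T]$ such that $\dd X(t)=\kappa(t)\dd G(t)$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Thus $X$ is the payoff-relevant state. We describe a strategy by its relative exposure $u(t,x)\in[0,\infty)\times\mathbb R$, defined by $\kappa\,(bq,\sigma\Pi)=Xu(t,X)$. Then
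\begin{equation}\label{sde}
\dd X(t)=X(t)\,u(t,X(t))\cdot\big(\theta\,\dd t+\dd W(t)\big).
\end{equation}
The power-utility equilibria of \cite{KGH2} have this form. In their setting $X=e^{(A+\beta)(T-t)}(\widetilde X+\beta M_1)$ and $u$ depends only on $t$.

\section{Problem formulation and main result}
Let $\mathcal U$ consist of the smooth functions $\varphi$ on $(0,\infty)$ with $\varphi(0+)=0$ and $\varphi'>0$ whose relative risk aversion $-x\varphi''/\varphi'$ stays in a compact subset of $(0,1)$ and has bounded derivatives of all orders in $\log x$. The insurer has utility $\varphi_i\in\mathcal U$ with probability $p_i>0$, where $p_1+p_2=1$. Her reward functional is
\[
J^u(t,x)=\sum_{i=1}^2p_i\,\varphi_i^{-1}\big(Y^i(t,x)\big),\qquad Y^i(t,x)=\E_{t,x}\big[\varphi_i(X(T))\big].
\]

\begin{definition}
A feedback $u$ is admissible if it is continuous on $[0,T]\times(0,\infty)$, locally Lipschitz in $x$ uniformly in $t$, and the solution of \eqref{sde} from every initial point stays in $(0,\infty)$ up to time $T$. It is classical if, in addition, $Y^1$ and $Y^2$ are continuous on $[0,T]\times(0,\infty)$ and of class $C^{1,2}$ for $t<T$.
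\end{definition}

\begin{definition}
A classical feedback $u$ is a classical equilibrium if
\[
\liminf_{\varepsilon\downarrow0}\frac{J^u(t,x)-J^{u_\varepsilon}(t,x)}{\varepsilon}\ge0
\]
for all $t<T$, $x>0$ and $u_0\in[0,\infty)\times\mathbb R$, where $u_\varepsilon$ equals $u_0$ on $[t,t+\varepsilon)$ and $u$ afterwards.
\end{definition}

This is the equilibrium notion of \cite{BKM,DS,KGH2}, with deviations expressed as relative exposures so that $X$ stays positive. Write $H=J^u$ and $\iota_i=p_i(\varphi_i^{-1})'(Y^i)$, and let
\[
\A^\pi f=f_t+|\theta|^2\big(\pi xf_x+\tfrac12\pi^2x^2f_{xx}\big).
\]
The next lemma is the pseudo HJB system of \cite{DS,KGH2}, stated as a necessary and sufficient condition.

\begin{lemma}\label{hjb}
For a classical feedback $u$, one has $Y^1_x,Y^2_x>0$ for $t<T$. The feedback is an equilibrium if and only if, for $t<T$, it has the form $u=\pi\theta$ with $\pi>0$ and
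\begin{equation}\label{foc}
\iota_1Y^1_{xx}+\iota_2Y^2_{xx}=-\frac{H_x}{\pi x}.
\end{equation}
In that case, for every $\pi'\ge0$,
\begin{equation}\label{sys}
\A^\pi Y^1=\A^\pi Y^2=0,\qquad \iota_1\A^{\pi'}Y^1+\iota_2\A^{\pi'}Y^2\le0,\qquad H_t=-\tfrac12|\theta|^2\pi xH_x.
\end{equation}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

By a linear change of time, existence depends on the market and the horizon only through $|\theta|^2T$. In all proofs we take $|\theta|=1$.

\begin{proposition}\label{short}
For any $\varphi_1,\varphi_2\in\mathcal U$ and any $p_1,p_2$, a classical equilibrium exists if $|\theta|^2T$ is small enough.
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

\begin{theorem}\label{main}
Let $0<2\gamma<\overline\gamma<1$ and $\overline p\in(0,1)$, and let $\varphi_2(x)=x^{1-\gamma}$. There exist $\varphi_1\in\mathcal U$ with relative risk aversion in $[\gamma,\overline\gamma]$, a probability $p_2\in(0,\overline p)$ and a number $\tau^*\in(0,\infty)$ such that, for all market and delay parameters in Section 2,
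\begin{itemize}
\item[(i)] a classical equilibrium exists if $|\theta|^2T<\tau^*$;
\item[(ii)] no classical equilibrium exists if $|\theta|^2T>\tau^*$.
\end{itemize}
Each of $\varphi_1$ and $\varphi_2$ alone has, on every horizon, a smooth optimal feedback with $|u|\le|\theta|/\gamma$.
\end{theorem}

The proof occupies Sections 4--6. It has the following consequence for exposure limits.

\begin{corollary}
Take the preferences of Theorem \ref{main}, let $|\theta|^2T>\tau^*$, and restrict strategies and deviations to $|u|\le\overline u$. However large $\overline u$ is, any classical equilibrium of the restricted problem satisfies $|u(t,x)|=\overline u$ at some point.
\end{corollary}
\begin{proof}
Otherwise $u(t,x)$ is everywhere a local maximizer of the quadratic function \eqref{quad} on $[0,\infty)\times\mathbb R$. By Appendix A it is then a global maximizer, so $u$ is an unrestricted equilibrium.
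\end{proof}

\section{Construction of the preferences}
We choose four risk tolerances $1<\lambda_1<\lambda_2<\lambda_3<\lambda_4$ and put $m_j=\lambda_j/(\lambda_j-1)$ and $m=m_4$. First take
\begin{equation}\label{par1}
\lambda_4=1/\gamma,\qquad 1<\lambda_3<\lambda_4-1,\qquad m_1(\lambda_3-1)=\lambda_4.
\end{equation}
Then $\varphi_2(x)=x^{1/m}$ and $\lambda_1=\lambda_4/(\lambda_4-\lambda_3+1)\in(1,\lambda_3)$. Since $1/\lambda_1\to2\gamma$ as $\lambda_3\uparrow\lambda_4-1$, we can arrange that $1/\lambda_1<\overline\gamma$. Next set
\[
k=\frac{m_1(\lambda_2-1)}{m\lambda_2},\qquad \nu=\frac{\lambda_4-1}{\lambda_2}-k.
\]
As $\lambda_2\uparrow\lambda_3$, we have $k\to(\lambda_4-1)/\lambda_3>1$ and $\nu\downarrow0$. Fix $\lambda_2\in(\lambda_1,\lambda_3)$ such that
\begin{equation}\label{par2}
0<2(m-1)\nu<k-1.
\end{equation}
From now on, $K$ and $c$ denote positive constants that depend only on the $\lambda_j$ and may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. We write $z=\log x$ and use the same symbol for a function of $x$ and the corresponding function of $z$.

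For $w\in\mathbb R$, let $\xi_j(t,w)=\exp(\lambda_jw-\lambda_j^2t/2)$. Define $\bY^1(t,x)$ and $\bp(t,x)$ parametrically by
\begin{equation}\label{bench}
x=\sum_{j=1}^4\xi_j,\qquad \bY^1=e^{-w+t/2}\sum_{j=1}^4m_j\xi_j,\qquad \bp=\frac1x\sum_{j=1}^4\lambda_j\xi_j,
\end{equation}
and set
\[
\varphi_1=\bY^1(T,\cdot),\qquad F=\varphi_1^{-1},\qquad V=F(\bY^1).
\]
Such sums of exponentials are a standard way to generate solutions of Merton's problem; see Musiela and Zariphopoulou \cite{MZ}. Differentiation gives $\bY^1_x=e^{-w+t/2}$ and $\partial z/\partial w=\bp\in[\lambda_1,\lambda_4]$. The derivatives of $\bp$ in $z$ are bounded independently of $t$. Hence $\varphi_1\in\mathcal U$, with relative risk aversion $1/\bp(T,\cdot)\in[\gamma,\overline\gamma]$. One also finds
\begin{equation}\label{b1}
\frac1{m_1}\le\frac{\bY^1_z}{\bY^1}\le\frac1m,\qquad m\le\frac{yF'(y)}{F(y)}\le m_1,\qquad
\bY^1_t=-\frac{\bp}2\,\bY^1_z,\qquad \A^\pi\bY^1=-\frac{(\pi-\bp)^2}{2\bp}\,\bY^1_z.
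\end{equation}
So $\bp\theta$ is optimal for type 1, and $V$ is her optimal certainty equivalent. This holds for all $t\le T$, including negative $t$, and hence on every horizon. Under this strategy $w$ is a Brownian motion with drift one.

Let $\bY^2$ be the expected utility of type 2 under $\bp\theta$. It is a Gaussian average of $(\sum_j\xi_j(T,\cdot))^{1/m}$, so $|\bY^2_z|+|\bY^2_{zz}|\le K\bY^2$. Since $\A^{\bp}\bY^2=0$,
\begin{equation}\label{b2}
|\A^\pi\bY^2|\le K\big(|\pi-\bp|+|\pi-\bp|^2\big)\bY^2.
\end{equation}
The functions $\log\bY^1$, $\log\bY^2$ and $\log V$ are $K$-Lipschitz in $(t,z)$. We use this without further mention.

It remains to choose $T$ and $p=p_2/p_1$. They depend on a large integer $n$. Put
\[
\bR=\frac{p(\bY^2)^m}{V},\qquad z_j=\frac{\lambda_j\lambda_{j+1}n}{2}\quad(j=1,2,3),\qquad \Theta=e^{(\lambda_4-1)T/2}.
\]

\begin{lemma}\label{shape}
There are constants $\Lambda>2$ and $\vartheta>0$ with the following property. If $T=\Lambda n$ and $\delta\in(0,1)$, then one can choose $0<p\le\delta e^{-\vartheta T}$ such that:
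\begin{itemize}
\item[(i)] $\bR(t,z)\le Kd(t)$ on $[n,T]\times\mathbb R$, where $d(t)=\delta e^{-\vartheta(t-n)}$;
\item[(ii)] $\bR(n,z)\asymp\delta$ on $[z_2,z_3]$, $\bR(n,z)\asymp\delta e^{m\nu(z-z_2)}$ on $[z_1,z_2]$, and
\[
\bY^2(n,z_3)/\bY^2(n,z_2)\asymp e^{(\lambda_4-1)(z_3-z_2)/\lambda_3};
\]
\item[(iii)] $V(t,z)/V(t,z')\asymp e^{mk(z-z')}$ for $0<t\le n$ and $z,z'\in[z_1t/n,z_2t/n]$;
\item[(iv)] $\varphi_2\le K\Theta\varphi_1$ and $\Theta\bY^1(n,z_3)\asymp\bY^2(n,z_3)$, and $(\Theta\bY^1)^m\le KV$ for all $t\in[0,T]$ once $z$ is large enough.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
The following heuristic explains the design and is not used in the proofs. At time $n$, on $[z_2,z_3]$, $\bY^i$ behaves like $x^{k_i}$, where $k_1=(\lambda_3-1)/\lambda_3<1<k_2=(\lambda_4-1)/\lambda_3$, and the two certainty equivalents are proportional. For exact powers, \eqref{foc} would read $1/\pi=\varpi(1-k_1)+(1-\varpi)(1-k_2)$. The weight $\varpi$ of type 1 would fall as $t$ decreases, and $\pi$ would explode. On $[z_1,z_2]$ type 2 is negligible, and this interval shields the configuration from disturbances arriving from lower wealth.
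\end{remark}

\section{A priori estimates for classical equilibria}
In Sections 5 and 6 we suppose that the problem of Section 4 has a classical equilibrium $\pi\theta$ for infinitely many $n$. We consider only large such $n$, and limits are taken along them. We divide $H$ and $\iota_i$ by $p_1$, so that $H=F(Y^1)+p(Y^2)^m$. Set
\[
N=(V/p)^{1/m},\qquad \rho=\frac{Y^2}{N},\qquad R=\rho^m=\frac{p(Y^2)^m}{V},\qquad g=1-\frac HV.
\]
Thus $R$ measures the importance of type 2, and $g$ is the shortfall of the equilibrium value relative to $V$.

\subsection{Structure of an equilibrium}
\begin{lemma}\label{geom}
The function $H$ is nonincreasing in $t$. Moreover, $Y^2\le K\Theta Y^1$ and
\begin{equation}\label{loss}
0\le1-Y^1/\bY^1\le g+R.
\end{equation}
The function $Y^1(t,\cdot)$ is concave in $x$ and maps $(0,\infty)$ onto itself. One has $Y^2=\Phi(t,Y^1)$, where $\Phi(t,\cdot)$ is increasing and convex with $\Phi(t,0+)=0$, and $\Phi$ is nonincreasing in $t$.
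\end{lemma}
\begin{proof}See Appendix D.\end{proof}

The next lemma says that type 2 cannot quickly become important at one wealth level unless she is dominant at higher levels. The reason is that a gamble of small probability costs type 1 an amount of the order of that probability, while type 2 gains only its $m$-th power.

\begin{lemma}\label{gap}
For every $M\ge1$ there are $\varepsilon_0,\varepsilon_1,s_0\in(0,1/4)$, depending only on $M$ and the $\lambda_j$, with the following property. Let $0\le t<t'\le T$ with $t'-t\le s_0$, and put $\rho^*(z)=\max_{s\in[t,t']}\rho(s,z)$. Let $j\ge1$ be an integer, and suppose that $\rho(t',\cdot)\le\varepsilon$ and $g(t',\cdot)\le\varepsilon$ on $[z,z+j]$, where $\varepsilon\le\varepsilon_1$. Then $g\le1/4$ on $[t,t']\times[z,z+j]$. If also $\rho^*(z+j)\le M$, then
\[
\rho^*(z)\le\min\big\{\varepsilon_0/2,\;K\varepsilon+2^{-j}M\big\}.
\]
\end{lemma}

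Conversely, where type 2 is unimportant, the equilibrium is nearly optimal for type 1.

\begin{lemma}\label{lower}
Let $0\le t<t'\le T$ and $L\in(0,\infty]$, and let $\overline\varepsilon$ be a continuous function of time. Suppose that $g(s,z')\le1/4$ and $R(s,z')\le\overline\varepsilon(s)\le1/4$ for $s\in[t,t']$ and $|z'-z|<L$. Then
\[
g(t,z)\le K\sup_{|z'-z|<L}g^+(t',z')+K\int_t^{t'}\big(1+(s-t)^{-1/2}\big)\overline\varepsilon(s)\,\dd s+o_L.
\]
Here $o_\infty=0$, and $o_L\to0$ as $L\to\infty$, uniformly in $n$, $z$ and bounded $t'-t$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{gap} and \ref{lower}]See Appendix E.\end{proof}

\subsection{Formation and protection of the configuration}
\begin{proposition}\label{form}
There is $\delta>0$, depending only on the $\lambda_j$, such that on $[n,T]\times\mathbb R$,
\[
\tfrac12\bY^i\le Y^i\le2\bY^i\quad(i=1,2),\qquad \max\{g,R\}\le Kd(t)\le\tfrac14.
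\]
\end{proposition}
\begin{proof}See Appendix F.\end{proof}

We fix this $\delta$. A sequence $\zeta_n$ is called \emph{interior} if $\zeta_n-z_1\to+\infty$ and $z_2-\zeta_n\to+\infty$.

\begin{proposition}\label{quiet}
For every $S>0$ and every interior sequence, $\sup_{t\in[n-S,n]}(\rho+g^+)(t,\zeta_n)\to0$.
\end{proposition}
\begin{proof}See Appendix G.\end{proof}

\section{Nonexistence on long horizons}
We now use $\ell=\log Y^1$ as the space variable. Let $Z(t,\ell)$ be the log-wealth at which $Y^1(t,\cdot)=e^\ell$. As functions of $(t,\ell)$, define
\[
v=-\log Y^1_x,\qquad \psi=\log\Phi_y(t,e^\ell),\qquad
\varpi=\frac{\iota_1}{\iota_1+\iota_2\Phi_y},\qquad \omega=\frac{F(e^\ell)}{p\,\Phi(t,e^\ell)^m}.
\]
Here $\varpi$ is the weight of type 1 in the first-order condition, and $\omega$ is the ratio of the two weighted certainty equivalents. Dividing \eqref{foc} by $H_x=(\iota_1+\iota_2\Phi_y)Y^1_x$ and using Lemma \ref{geom}, we obtain
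\begin{equation}\label{focl}
v_\ell=(1-\varpi)\psi_\ell+\frac{Z_\ell}{\pi},\qquad \psi_\ell\ge0,\qquad Z_\ell\ge1.
\end{equation}

Put $\ell_2=\log\bY^1(n,z_2)$ and $\ell_3=\log\bY^1(n,z_3)-K_*$, where the constant $K_*$ is fixed in Appendix H. Then $\ell_3-\ell_2\asymp n$. By Proposition \ref{form} and \eqref{b1}, $\bY^1(n,z)$ lies between $Y^1(n,z)$ and $Y^1(n,z+K)$. Hence
\begin{equation}\label{atn}
\Phi\big(n,\bY^1(n,z)\big)\asymp\bY^2(n,z),\qquad \omega\big(n,\log\bY^1(n,z)\big)\asymp1/\bR(n,z).
\end{equation}
Since $\omega$ is nondecreasing in $t$, Lemma \ref{shape}(ii) gives
\begin{equation}\label{omb}
0<\omega\le K\quad\text{on }[0,n]\times[\ell_2,\ell_3].
\end{equation}

In the next two lemmas, $S>0$ is arbitrary and $n$ is large depending on $S$. The constants $K$, $c$ and $T_1$ do not depend on $S$. The first lemma says that \eqref{foc} forces a definite amount of the curvature of $\Phi$ to lie at levels where type 1 still has weight.

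\begin{lemma}\label{curv}
For $t\in[n-S,n]$, one has $v(t,\ell_3)-v(t,\ell_2)\le Kn$ and $\int_{\ell_2}^{\ell_3}\varpi\psi_\ell\,\dd\ell\ge cn$.
\end{lemma}

The second says that this curvature lowers the standing of type 1 at a definite rate.

\begin{lemma}\label{erode}
There is $T_1>0$ such that, whenever $n-S\le t-T_1<t\le n$,
\[
\int_{\ell_2}^{\ell_3}\big[\omega(t,\ell)-\omega(t-T_1,\ell)\big]\dd\ell\ge cn.
\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{curv} and \ref{erode}]See Appendix H.\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S=jT_1$ for an integer $j$, and apply Lemma \ref{erode} at $t=n,n-T_1,\dots,n-(j-1)T_1$. Adding the inequalities and using \eqref{omb}, we get $jcn\le Kn$ for large $n$. This is false if $j>K/c$.

Hence, for every sufficiently large $n$, the problem of Section 4 has no classical equilibrium on the horizon $\Lambda n$. Fix such an $n$ with $p_2=p/(1+p)<\overline p$, and keep the resulting preferences fixed. Let $\tau^*$ be the supremum of the horizons on which a classical equilibrium exists. The reduced problem is time-homogeneous, so existence on one horizon implies existence on all shorter ones. Thus (i) and (ii) hold and $\tau^*\le\Lambda n$. Proposition \ref{short} gives $\tau^*>0$. Finally, the optimal feedbacks of the two types are $\bp\theta$ and $\theta/\gamma$.
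\end{proof}

\section{Conclusions}
We have shown that the restriction to special utilities in the theory of random risk aversion is not only computational. With two smooth concave utilities of bounded relative risk aversion in a constant market, the equilibrium problem can be solvable in the classical sense on short horizons and unsolvable on long ones. Linear delay does not affect this. Any general existence theorem must therefore restrict the utilities or the horizon, constrain the controls, or weaken the notion of equilibrium.

Several questions remain. The proof does not describe the singularity at $\tau^*$ and gives no useful numerical bound on $\tau^*$. We do not know whether nonexistence can occur when all risk aversions exceed one, or when their ratios are at most two. It would also be of interest to know whether instantaneous lotteries restore existence.

\section*{Appendices}
\appendix

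\section{Proofs of Lemmas \ref{delay} and \ref{hjb}}
\begin{proof}[Proof of Lemma \ref{delay}]
Let $\chi$ solve \eqref{sdde} with $\eta=0$ and $G=0$, starting from $\chi(0)=1$ and $\chi=0$ on $(-\infty,0)$. Since $B,C\ge0$, we have $\chi(t)\ge e^{At}$ for $t\ge0$. Variation of constants gives $\widetilde X(t)=\widetilde X^0(t)+\int_0^t\chi(t-s)\dd G(s)$, where $\widetilde X^0$ is the solution for $G=0$. By the stochastic Fubini theorem, the claim holds with
\[
\kappa(t)=\chi(T-t)+\beta\int_{-h}^0e^{\alpha s}\chi(T+s-t)\dd s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{hjb}]
Under the measure $\mathbb Q$ that makes $W(t)+\theta t$ a Brownian motion, $X$ is a positive supermartingale. H\"older's inequality therefore gives
\begin{equation}\label{mom}
\E_{t,x}[X(\tau)^\varsigma]\le K_{\varsigma,T}\,x^\varsigma
\end{equation}
for $0<\varsigma<1$ and all stopping times $\tau\in[t,T]$. Hence $Y^i$ is finite and grows at most linearly in $x$. By the Markov property $Y^i(s,X(s))$ is a martingale, so $Y^i$ solves the backward equation of \eqref{sde}.

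Start two solutions at the log-wealths $z<z'<z+1$. They stay ordered by pathwise uniqueness. With probability at least $3/4$ both remain in a compact interval that does not depend on $z'$. Until one of them leaves it, the difference of their logarithms is $z'-z$ times the exponential of an It\^o process with bounded coefficients. So, with probability at least $1/2$, they stay in the interval and their terminal difference exceeds a fixed multiple of $z'-z$. This proves $Y^i_x>0$.

For a constant deviation $u_0$, the chance of leaving a neighbourhood of $x$ by time $t+\varepsilon$ is smaller than any power of $\varepsilon$. It\^o's formula and the growth bound then show that $(J^{u_\varepsilon}-J^u)/\varepsilon$ tends to
\begin{equation}\label{quad}
H_t+(u_0\cdot\theta)\,xH_x+\tfrac12|u_0|^2x^2\big(\iota_1Y^1_{xx}+\iota_2Y^2_{xx}\big).
\end{equation}
This expression vanishes at $u_0=u(t,x)$. Thus $u$ is an equilibrium exactly when $u(t,x)$ always maximizes it. Since $H_x>0$ and both components of $\theta$ are positive, a local maximizer can exist only if the last bracket is negative. It is then the unique global maximizer $\pi\theta$, with $\pi$ given by \eqref{foc}. The relations \eqref{sys} follow.
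\end{proof}

\section{Proof of Proposition \ref{short}}
We use the scalar Schauder theorem \cite[Theorem IV.5.1]{LSU}. On $[0,T]\times\mathbb R$ with $T\le1$, a uniformly parabolic linear equation with coefficients and source $f$ in $C^{1/4,1/2}$ and zero initial value has a unique solution in $C^{5/4,5/2}$. Its norm is at most a constant times $\|f\|$, and the constant does not depend on $T$.

Take as unknowns $U_1=\log(H/x)$ and $U_2=\log(Y^2/\varphi_2(x))$, as functions of $\tau=T-t$ and $z$. They determine $\mathsf C_i=\varphi_i^{-1}(Y^i)$, and \eqref{foc} becomes
\[
\frac{H_x}{\pi x}=-H_{xx}-\sum_{i=1}^2p_i\frac{\varphi_i''(\mathsf C_i)}{\varphi_i'(\mathsf C_i)}(\mathsf C_{i,x})^2.
\]
So $\pi$ is a smooth function of $(z,U,U_z,U_{1,zz})$, with bounded derivatives when the last three arguments are small. When they vanish, $\pi$ is bounded and bounded away from zero. The equations $H_t=-\frac12\pi xH_x$ and $\A^\pi Y^2=0$ form a system $U_\tau=\mathcal F(z,U,U_z,U_{zz})$ with $U(0,\cdot)=0$. Together with \eqref{foc} they imply $\A^\pi Y^1=0$.

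The first equation does not contain $U_{2,zz}$. Hence the linearization has a triangular principal part, and at $U=0$ both diagonal entries equal $\pi^2/2$. Apply the Schauder theorem to the two equations in turn. The lower-order coupling is absorbed for small $T$, so the linearization has an inverse that is bounded uniformly in small $T$. On a fixed ball of $C^{5/4,5/2}$ with zero initial values, $U$, $U_z$ and $U_{zz}$ are uniformly $O(T^{1/4})$. The quadratic remainder therefore has Lipschitz constant $O(T^{1/4})$ as a map into $C^{1/4,1/2}$, and the contraction principle gives a solution.

The difference quotients of this solution in $z$ solve triangular linear systems of the same kind. Hence $U_{zzz}$ is bounded, and $\pi$ is positive, bounded and Lipschitz in $z$. So $\pi\theta$ is admissible, and It\^o's formula identifies $Y^1$ and $Y^2$ as its expected utilities. Lemma \ref{hjb} completes the proof.\qed

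\section{Proof of Lemma \ref{shape}}
In \eqref{bench}, each sum is comparable to its largest term. For $t>0$, $\xi_j$ is largest when $\lambda_j$ is the nearest of the four numbers to $w/t$. The change from $j$ to $j+1$ occurs at $z=\lambda_j\lambda_{j+1}t/2+O(1)$. At time $T$ we have $\varphi_1(x)\asymp xe^{-w+T/2}$ and $w=\min_j(z/\lambda_j+\lambda_jT/2)+O(1)$. Therefore
\begin{equation}\label{Fas}
\varphi_1(x)\asymp\max_j\,e^{-(\lambda_j-1)T/2}x^{1/m_j},\qquad F(y)\asymp\min_j\,e^{\lambda_jT/2}y^{m_j}.
\end{equation}
A Gaussian computation gives
\begin{equation}\label{Yas}
(\bY^2)^m\asymp\max_i\,\xi_i(t,w)\,e^{\varrho_i(T-t)},\qquad \varrho_i=\lambda_i-\frac{\lambda_i^2}{2\lambda_4}.
\end{equation}
The largest $\varrho_i$ is $\varrho_4=\lambda_4/2$, and the others are strictly smaller. Combining these formulas, we get
\[
\log\frac{(\bY^2)^m}{V}=\max_{i,j}\Big[\big(\varrho_i-\tfrac{\lambda_j}2\big)T+tf_{ij}(w/t)\Big]+O(1),
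\]
where
\[
f_{ij}(s)=\lambda_is-\tfrac{\lambda_i^2}2-\varrho_i-m_j\max_l\Big[(\lambda_l-1)s-\tfrac{\lambda_l^2-1}2\Big].
\]
Each $f_{ij}$ is concave and piecewise linear. It is bounded above because $m_j(\lambda_1-1)\le\lambda_i\le m_j(\lambda_4-1)$. The function
\[
\Gamma(t)=\max_{i,j}\big[(\varrho_i-\lambda_j/2)T+t\sup f_{ij}\big]
\]
is convex. Since $(\bY^2)^m=V$ at time $T$, the number $\Gamma(T)$ is bounded independently of $T$. It is also proportional to $T$, so $\Gamma(T)=0$.

Put $\vartheta=(\lambda_4-\lambda_1)/4$. Choose $\Lambda$ so large that three conditions hold:
\begin{itemize}
\item the maximum defining $\Gamma(n)$ is attained at $(i,j)=(4,1)$;
\item $\Gamma(n)\ge\vartheta T$;
\item for $0\le t\le n$ and $|w|\le\lambda_4n$, the index $i=4$ is active in \eqref{Yas}, and $j=1$ is active in \eqref{Fas} at $y=\bY^1$.
\end{itemize}
This is possible because the differences between the terms proportional to $T$ outweigh all other terms, which are $O(n)$. Set $p=\delta e^{-\Gamma(n)}$. Convexity gives $\Gamma(t)\le\Gamma(n)-\vartheta(t-n)$ on $[n,T]$, which proves (i).

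By \eqref{par1}, $f_{41}$ is constant, and hence maximal, on $[\frac{\lambda_2+\lambda_3}2,\frac{\lambda_3+\lambda_4}2]$. On $[\frac{\lambda_1+\lambda_2}2,\frac{\lambda_2+\lambda_3}2]$ its slope is $m\nu\lambda_2$. In the region of the third condition,
\[
V\asymp e^{\lambda_1T/2}(\bY^1)^{m_1},\qquad \bY^2\asymp\Theta e^{-w+t/2}\xi_4.
\]
These facts give (ii), (iii) and the second claim of (iv). The other two claims of (iv) follow from the term $j=4$ in \eqref{Fas}.\qed

\section{Proof of Lemma \ref{geom}}
The monotonicity of $H$ follows from \eqref{sys}, and $Y^2\le K\Theta Y^1$ follows from Lemma \ref{shape}(iv). By \eqref{b1}, $\bY^1$ is a supermartingale along the equilibrium, so $Y^1\le\bY^1$. Convexity of $F$ gives $Y^1/\bY^1\ge F(Y^1)/V=1-g-R$, which is \eqref{loss}. Both $Y^i$ tend to $0$ as $x\to0$. Since $H\ge x$ and $Y^2\le K\Theta Y^1$, we have $Y^1\to\infty$ as $x\to\infty$. So $\Phi$ is well defined and increasing.

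For its convexity we use the classical principle that a parabolic equation in one dimension creates no sign changes; compare Matano \cite{Matano}. The function $\Phi(T,\cdot)=\varphi_2\circ F$ is convex because $\varphi_1$ is more risk averse than $\varphi_2$. Suppose that $\Phi(t,\cdot)$ is not convex. Then some combination $Y=Y^2-a_1Y^1-a_0$ has the signs $-,+,-$ at three points $x_1<x_2<x_3$ at time $t$. Started from each of these points, $Y(s,X(s))$ is a continuous martingale with nonzero mean. By optional stopping, it has no zero on $[t,T]$ with positive probability. Choose one such path from each point. The middle path cannot meet the other two. So $Y(T,\cdot)$ has the signs $-,+,-$ at three ordered points, which contradicts the convexity of $\Phi(T,\cdot)$.

Now \eqref{foc} gives $(\iota_1+\iota_2\Phi_y)Y^1_{xx}+\iota_2\Phi_{yy}(Y^1_x)^2<0$, so $Y^1_{xx}<0$. Finally, $\A^\pi Y^1=\A^\pi Y^2=0$ gives $\Phi_t=-\frac12(\pi xY^1_x)^2\Phi_{yy}\le0$.\qed

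\section{Proofs of Lemmas \ref{gap} and \ref{lower}}
\begin{proof}[Proof of Lemma \ref{gap}]
Since $H$ is nonincreasing in time, $g\le\varepsilon+Ks_0$ on $[t,t']\times[z,z+j]$. This is at most $1/4$ if $\varepsilon_1$ and $s_0$ are small.

Consider first $j=1$. Start the equilibrium at $(s,z)$ with $s\in[t,t']$. Let $\tau$ be the minimum of $t'$ and the exit time of $\log X$ from $(z-1,z+1)$. Apply It\^o's formula to $\bY^1-Y^1\ge0$. By \eqref{b1} and \eqref{loss},
\[
\E\int_s^\tau(\pi-\bp)^2\dd s'\le K\big(1-Y^1/\bY^1\big)(s,z)\le K\big(\rho(s,z)^m+\varepsilon+s_0\big).
\]
The process $\log X$ has drift $\pi-\pi^2/2$ and volatility $\pi$. By Markov's inequality, $\mathbb P(\tau<t')$ satisfies the same bound with a larger $K$. Moreover,
\[
Y^2(s,z)=\E\big[Y^2(\tau,X(\tau))\big]\le Y^2(t',z+1)+\mathbb P(\tau<t')\max_{[t,t']}Y^2(\cdot,z+1).
\]
Dividing by $N(s,z)$, we find a constant $K_0\ge1$, independent of $M$, such that
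\begin{equation}\label{gapineq}
\rho(s,z)\le K_0\Big[\varepsilon+\big(\rho(s,z)^m+\varepsilon+s_0\big)\rho^*(z+1)\Big].
\end{equation}

Since $m>1$, we can choose $\varepsilon_0$ with $K_0M\varepsilon_0^{m-1}\le1/8$. Then choose $\varepsilon_1$ and $s_0$ with $K_0M(2\varepsilon_1+s_0)\le\varepsilon_0/4$. Suppose that $\rho^*(z+1)\le M$. By \eqref{gapineq}, $\rho(s,z)\le\varepsilon_0$ implies $\rho(s,z)\le\varepsilon_0/2$. As $\rho(t',z)<\varepsilon_0$, continuity in $s$ gives $\rho^*(z)\le\varepsilon_0/2$. Inserting this in \eqref{gapineq} gives $\rho^*(z)\le K_0\varepsilon+\frac12\rho^*(z+1)$. For general $j$, apply this step at $z+j-1,\dots,z$ in turn.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Put $\mathsf C=F(Y^1)$ and $\mathsf a=-\varphi_1''/\varphi_1'$. The inequality in \eqref{sys} with $\pi'=\bp$, together with the chain rule, gives
\begin{equation}\label{super}
\A^{\bp}\varphi_1(H)\le\tfrac12\bp^2\varphi_1'(H)\Big[\mathsf a(\mathsf C)\mathsf C_z^2-\mathsf a(H)H_z^2+pm(m-1)(Y^2)^{m-2}(Y^2_z)^2\Big].
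\end{equation}
Concavity of $Y^1$ gives $Y^1_z\le Y^1$, so $0<\mathsf C_z\le m_1\mathsf C$. Also $\mathsf C_z\le H_z$ and $|\mathsf a'(x)|\le K/x^2$. The first two terms in the bracket therefore add up to at most $K(H-\mathsf C)\le K\overline\varepsilon V$.

Fix a constant $l$ with $\bY^1(s,z'+l)\ge4\bY^1(s,z')$ everywhere. Consider points at distance more than $l+2$ from the ends of $(z-L,z+L)$, and suppress the time variable. By \eqref{loss}, $Y^1(z'+l)\ge\frac12\bY^1(z'+l)\ge2Y^1(z')$. Convexity of $\Phi$ then gives
\[
Y^2_z(z')\le\Phi_y\big(Y^1(z')\big)\,Y^1(z')\le Y^2(z'+l).
\]
So the integral of the third term over $[z',z'+1]$ is at most $pm\,Y^2(z'+1)^{m-1}\,Y^2(z'+1+l)\le K\overline\varepsilon V$. Since $H\ge\frac34V$, we have $\varphi_1'(H)V\le K\bY^1$. Hence the function $f=(\A^{\bp}\varphi_1(H))^+/\bY^1$ has integral at most $K\overline\varepsilon(s)$ over each such unit interval.

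Follow the strategy $\bp\theta$ from $(t,z)$. Let $\tau$ be the minimum of $t'$ and the exit time of $\log X$ from $(z-L/2,z+L/2)$. We may assume that $L$ is large. Weighting by $\bY^1(s,X(s))/\bY^1(t,z)$ turns the law of $w(s)$ into a mixture of four Gaussian laws with variance $s-t$. The suprema of such a density over consecutive unit intervals add up to at most $K(1+(s-t)^{-1/2})$. Therefore
\[
\E\big[(f\bY^1)(s,X(s));\,s<\tau\big]\le K\big(1+(s-t)^{-1/2}\big)\overline\varepsilon(s)\,\bY^1(t,z).
\]
Since $\bp$ is bounded, the Cauchy--Schwarz inequality gives $\E[\bY^1(t',X(t'));\tau<t']\le o_L\bY^1(t,z)$. By concavity, $\varphi_1(H)\ge(1-g^+)\bY^1$. Now apply It\^o's formula and Fatou's lemma to $\varphi_1(H)\ge0$, and use that $\bY^1$ is a martingale under this strategy. This yields the asserted bound with $1-\varphi_1(H)/\bY^1$ in place of $g$. Finally, \eqref{b1} gives $g\le m_1(1-\varphi_1(H)/\bY^1)^+$.
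\end{proof}

\section{Proof of Proposition \ref{form}}
Take $s_0$ from Lemma \ref{gap} with $M=1$. We show by backward induction, in steps of length at most $s_0$, that
\begin{equation}\label{ind}
\tfrac12\le Y^2/\bY^2\le2,\qquad g\le d^{1/m}
\end{equation}
on $[t',T]\times\mathbb R$ for $t'\ge n$. This is clear for $t'=T$. Assume it for some $t'>n$, and let $t=\max\{n,t'-s_0\}$. No constant below depends on the number of steps or on $\delta$, and $\delta$ is taken small.

Step 1. By Lemma \ref{shape}(i), $\rho\le Kd^{1/m}$ on $[t',T]\times\mathbb R$. By Lemmas \ref{geom} and \ref{shape}(iv), $R\le Kp\le1$ for large $z$, uniformly in time. Letting $j\to\infty$ in Lemma \ref{gap}, we get $R\le Kd$ and $g\le1/4$ on $[t,T]\times\mathbb R$. Lemma \ref{lower}, with $L=\infty$ and terminal time $T$, then gives $g\le Kd\le d^{1/m}$ there. By \eqref{loss},
\[
0\le\Upsilon:=\log(\bY^1/Y^1)\le K_1d\quad\text{on }[t,T]\times\mathbb R.
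\]

Step 2. Put $\Delta=\pi-\bp$ and $\Xi=(\Upsilon+K_1d)^{1/2}$, so that $\Xi\asymp\sqrt d$. From \eqref{b1} and $\A^\pi Y^1=0$ we get $\A^\pi\Upsilon\le-c\Delta^2+\pi^2(|\Upsilon_z|+\frac12\Upsilon_z^2)$. Since $d$ is decreasing,
\[
\A^\pi\Xi\le-\frac{c\Delta^2}{\Xi}+\pi^2\Big(|\Xi_z|+\Xi\,\Xi_z^2-\frac{\Xi_z^2}{2\Xi}\Big).
\]
Let $Q_\pm=\bY^2\exp\{\pm(\Xi+K_2\sqrt d)\}$. By \eqref{b2},
\[
\pm\frac{\A^\pi Q_\pm}{Q_\pm}\le K(|\Delta|+\Delta^2)-\frac{c\Delta^2}{\Xi}+\pi^2\Big(K|\Xi_z|+2\Xi_z^2-\frac{\Xi_z^2}{2\Xi}\Big)-\frac{K_2\vartheta}2\sqrt d.
\]
For small $\delta$ the bracket is at most $K\Xi$, and $\pi^2\le K+2\Delta^2$. Maximizing over $\Delta$, we see that the right-hand side is at most $K\Xi-\frac12K_2\vartheta\sqrt d$. This is nonpositive for a suitable constant $K_2$.

Along the equilibrium, $Q_+$ is therefore a positive supermartingale and $Q_-$ is a local submartingale. The latter is bounded by a multiple of $X^{1/m}$, so by \eqref{mom} it is a true submartingale. Since $Q_-\le\varphi_2\le Q_+$ at time $T$, we get $Q_-\le Y^2\le Q_+$ on $[t,T]\times\mathbb R$. For small $\delta$ this proves \eqref{ind} there and closes the induction. The remaining bounds were obtained in Step 1.\qed

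\section{Proof of Proposition \ref{quiet}}
Convergence along all interior sequences implies uniform convergence on intervals whose endpoints are interior sequences. In particular, Lemma \ref{lower} may be applied around $\zeta_n$ with some $L=L_n\to\infty$.

Step 1. Fix $s>0$. By Proposition \ref{form} and Lemma \ref{shape}(ii), $\rho\to0$ along interior sequences, uniformly for times in $[n,n+s]$. Lemma \ref{lower} gives $\limsup g(n,\zeta_n)\le Ke^{-\vartheta s}$. As $s$ is arbitrary, $(\rho+g^+)(n,\zeta_n)\to0$.

Step 2. Let $M$ be a large constant, chosen below independently of $S$, and take $\varepsilon_0$ and $s_0$ from Lemma \ref{gap}. Let $t'=n-is_0\ge n-S$ for a fixed integer $i\ge0$. Assume that $(\rho+g^+)(t',\cdot)\to0$ along all interior sequences. We claim that, for every interior sequence and all large $n$,
\begin{equation}\label{claim}
\rho(t,\zeta_n)<\varepsilon_0\quad\text{for }t\in[t'-s_0,t'].
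\end{equation}
If not, then for infinitely many $n$ there is such a $t$ with $\rho(t,\zeta)=\varepsilon_0$, where $\zeta=\zeta_n$. Put $D=z_2-\zeta$ and $\zeta'=\zeta+\lfloor D/2\rfloor$. Then $D\to\infty$ and $\zeta'$ is interior.

We first bound $\rho(t,\cdot)$ from below. By Lemma \ref{gap}, $\rho^*(\zeta+j)>M$ for $1\le j\le\lfloor D/2\rfloor$. Since $H$ is nonincreasing in time and $RV\le H\le(1+R)V$, this gives $R(t,\zeta+j)\ge cM^m-1$. As $Y^2$ increases in $z$, for large $M$ we obtain
\begin{equation}\label{dom}
\rho(t,\cdot)\ge c_1M\ge1\quad\text{on }[\zeta+1,\zeta'],
\end{equation}
with $c_1$ independent of $M$ and $S$. At $(t,\zeta)$ we have $g+R\le1/2$. By \eqref{loss}, concavity and \eqref{b1},
\[
Y^1(t,\zeta-1)\ge\frac{\bY^1(n,\zeta)}{2e}\ge Y^1(n,\zeta-K).
\]
Since $\Phi$ is nonincreasing in time, $Y^2(t,\zeta-1)\ge Y^2(n,\zeta-K)$. Proposition \ref{form} and Lemma \ref{shape}(ii) now give
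\begin{equation}\label{edge}
\rho(t,\cdot)\ge c_Se^{-\nu D}\quad\text{on }[\zeta-1,\zeta+1],
\end{equation}
where a subscript $S$ indicates dependence on $S$.

Next we bound $\rho(t,\zeta')$ from above. By \eqref{foc} and $F'(Y^1)\le m_1V/\bY^1$,
\[
Y^2_{xx}\le\frac{\iota_1}{\iota_2}|Y^1_{xx}|\le\frac{KN}{\bY^1\rho^{m-1}}|Y^1_{xx}|.
\]
Also $\int_x^\infty|Y^1_{xx}|\,\dd x'\le Y^1_x\le\bY^1/x$. Put $P(z)=N(t,z)e^{-z}$. It follows that, within an interval $[z,z+1]$, $Y^2_x$ increases by at most $KP(z)(\min_{[z,z+1]}\rho)^{1-m}$. By Lemma \ref{shape}(iii), $P(z)\asymp P(\zeta)e^{(k-1)(z-\zeta)}$ on $[\zeta-1,\zeta']$. By the mean value theorem, $Y^2_x\le KP(\zeta)$ at some point of $[\zeta-1,\zeta]$. Summing over unit intervals and using \eqref{dom} and \eqref{edge}, we get
\[
Y^2_x\le K_Se^{(m-1)\nu D}P(\zeta)+KP(\zeta')\quad\text{on }[\zeta,\zeta'].
\]
By \eqref{par2}, the first term is $o(P(\zeta'))$. Integrating in $x$ gives $\rho(t,\zeta')\le K_3$ for large $n$, with $K_3$ independent of $M$ and $S$. This contradicts \eqref{dom} if $M>K_3/c_1$, and so proves \eqref{claim}.

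Step 3. Apply \eqref{claim} to the interior sequence $\zeta'$. Lemma \ref{gap} with $j=\lfloor D/2\rfloor$ then shows that $\rho(\cdot,\zeta_n)\to0$ uniformly on $[t'-s_0,t']$, and that $g\le1/4$ there. This holds for every interior sequence, so Lemma \ref{lower} gives $g^+(\cdot,\zeta_n)\to0$ uniformly on the same interval. Since $s_0$ is fixed, finitely many steps cover $[n-S,n]$.\qed

\section{Proofs of Lemmas \ref{curv} and \ref{erode}}
We first show that, for $l>0$,
\begin{equation}\label{cell}
\frac{\varpi}{1-\varpi}\le K\omega,\qquad \int_\ell^{\ell+l}\varpi\,\dd\psi\le\log\big(1+Ke^{m_1l}\omega(t,\ell)\big).
\end{equation}
The first inequality follows from $\iota_1/\iota_2=F'(y)/(pm\Phi^{m-1})$, $yF'\le m_1F$ and $y\Phi_y\ge\Phi$. On $[\ell,\ell+l]$ the same facts give $\iota_1/\iota_2\le I:=Ke^{m_1l}\omega(t,\ell)e^{\psi(t,\ell)}$. So $\varpi\le I/(I+e^\psi)$ there, and integration in $\psi$ gives the second inequality.

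\begin{proof}[Proof of Lemma \ref{curv}]
We begin with the right end. Let $\epsilon=Y^1(t,z_3)/\bY^1(n,z_3)$. If $\epsilon\le1$, then Proposition \ref{form}, Lemma \ref{geom} and Lemma \ref{shape}(ii),(iv) give
\[
\tfrac34V(n,z_3)\le H(t,z_3)\le\epsilon V(n,z_3)+p\big(K\epsilon\bY^2(n,z_3)\big)^m\le K\epsilon V(n,z_3).
\]
So $\epsilon\ge c$ in all cases, and we fix $K_*$ such that $Y^1(t,z_3)\ge2e^{\ell_3}$. Concavity of $Y^1$, the bound $y\Phi_y(t,y)\ge\Phi(n,y)$ and \eqref{atn} give
\[
v(t,\ell_3)\le z_3-\ell_3,\qquad \psi(t,\ell_3)\ge\log\bY^2(n,z_3)-\ell_3-K.
\]

For the left end, let $\zeta=z_2-\sqrt n$ and $\ell_1=\log\bY^1(n,\zeta)-2$, so that $\ell_2-\ell_1=O(\sqrt n)$. By Proposition \ref{quiet} and \eqref{loss}, $Y^1(t,\zeta)\ge2e^{\ell_1}$ and $Y^2(t,\zeta)\le N(t,\zeta)$. Convexity of $\Phi$ gives $\psi(t,\ell_1)\le\log N(t,\zeta)-\ell_1$. Concavity of $Y^1$ gives $v\ge Z-\ell$, and $Y^1\le\bY^1$ gives $Z(t,\ell_1)\ge\zeta-K_S$. Hence
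\[
v(t,\ell_1)\ge z_2-\ell_2-O(\sqrt n),\qquad \psi(t,\ell_1)\le\log\bY^2(n,z_2)-\ell_2+O(\sqrt n).
\]

As $v$ increases in $\ell$, the first claim follows. By \eqref{focl} and Lemma \ref{shape}(ii),
\[
\int_{\ell_1}^{\ell_3}\varpi\,\dd\psi\ge\big[\psi-v\big]_{\ell_1}^{\ell_3}\ge\Big(\frac{\lambda_4-1}{\lambda_3}-1\Big)(z_3-z_2)-O(\sqrt n).
\]
The coefficient is positive by \eqref{par1}. By \eqref{atn}, $\omega(t,\ell_1)\le\omega(n,\ell_1)\le e^{O(\sqrt n)}$. So \eqref{cell} shows that $[\ell_1,\ell_2]$ contributes only $O(\sqrt n)$ to the integral.
\end{proof}

\begin{proof}[Proof of Lemma \ref{erode}]
Write $t_1=t-T_1$. The constants in Steps 1 and 2 do not depend on $T_1$.

Step 1. We select many good levels. For the integers $i$ with $[i-2,i+6]\subset[\ell_2,\ell_3]$, put
\[
\mathsf m_i=\int_i^{i+1}(\varpi\psi_\ell)(t,\ell)\,\dd\ell,\qquad \mathsf v_i(s)=v(s,i+6)-v(s,i-2).
\]
There are $O(n)$ such integers. By \eqref{omb} and \eqref{cell}, the integral of $\varpi\psi_\ell$ over any unit subinterval of $[\ell_2,\ell_3]$ is at most $K$. Lemma \ref{curv} gives $\sum_i\mathsf m_i\ge cn$ and $\sum_i\mathsf v_i(s)\le Kn$ for $s\in[t_1,t]$. By Markov's inequality, at least $cn$ indices satisfy
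\begin{equation}\label{good}
\mathsf m_i\ge c,\qquad \mathsf v_i(t)\le K,\qquad \int_{t_1}^t\mathsf v_i(s)\,\dd s\le KT_1.
\end{equation}

Fix such an $i$. Then $\psi(t,i+1)-\psi(t,i)\ge c$, and $\omega(t,i)\ge c$ by \eqref{cell}. By \eqref{omb} and \eqref{cell}, $1-\varpi\ge c$, so \eqref{focl} gives $\psi(t,i+6)-\psi(t,i-2)\le K$. The functions $y\mapsto\Phi(t,y)$ and $y\mapsto e^{Z(t,\log y)}$ are convex, vanish at $0$, and have derivatives $e^\psi$ and $e^v$. Each therefore grows by at most a factor $K$ between $e^{i-1}$ and $e^{i+6}$. In particular,
\begin{equation}\label{goodb}
Z(t,i+6)-Z(t,i-1)\le K,\qquad \omega(t,\cdot)\ge c\quad\text{on }[i,i+6].
\end{equation}

Put $E(\ell)=\log\Phi(t_1,e^\ell)-\log\Phi(t,e^\ell)\ge0$, so that $\omega(t_1,\ell)=\omega(t,\ell)e^{-mE(\ell)}$. We show that $E\ge c$ on all of $[i+1,i+2]$ or on all of $[i+4,i+5]$. In view of \eqref{goodb}, summing over the good indices then proves the lemma. We may assume that $E(\ell'')\le1$ for some $\ell''\in[i+4,i+5]$. It suffices to prove $E(\ell')\ge c$ for each $\ell'\in[i+1,i+2]$ with $E(\ell')\le1$.

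Step 2. We show that the wealth needed to reach the level $\ell'$ has dropped substantially. Let
\[
\mathsf h(s,\ell)=\log\big(F(e^\ell)+p\,\Phi(s,e^\ell)^m\big),
\]
which is $\log H$ at level $\ell$. It is nonincreasing in $s$, and $\mathsf h_\ell\ge m$. Put $\mathsf h'=\mathsf h(t_1,\ell')$ and $\mathsf h''=\mathsf h(t_1,\ell'')$. If $E(\ell)\le1$, then $\mathsf h(t_1,\ell)\le\mathsf h(t,\ell)+m\le\mathsf h(t,\ell+1)$. Hence, for all $s\in[t_1,t]$,
\[
\mathsf h(t,i+1)\le\mathsf h'\le\mathsf h(s,i+3)<\mathsf h(s,i+4)\le\mathsf h''\le\mathsf h(t,i+6).
\]
By Step 1, $\mathsf h''-\mathsf h'\le K$.

Let $\widehat Z(s,\mathsf h)$ be the log-wealth at which $\log H(s,\cdot)=\mathsf h$. By \eqref{sys}, $\partial_s\widehat Z=\pi/2$. By \eqref{focl}, $\pi\ge1/v_\ell$. Using the Cauchy--Schwarz inequality twice and \eqref{good}, we get
\[
\int_{\mathsf h'}^{\mathsf h''}\big[\widehat Z(t,\mathsf h)-\widehat Z(t_1,\mathsf h)\big]\dd\mathsf h
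\ge\frac12\int_{t_1}^t\int_{i+3}^{i+4}\frac{\dd\ell\,\dd s}{v_\ell}
\ge\frac12\int_{t_1}^t\frac{\dd s}{\mathsf v_i(s)}\ge cT_1.
\]
The integrand on the left is at most $Z(t,i+6)-Z(t_1,\ell')$. By \eqref{goodb}, we can fix $T_1$, depending only on the $\lambda_j$, such that
\begin{equation}\label{drop}
Z(t_1,\ell')\le Z(t,i-1)-\log2.
\end{equation}

Step 3. We show that this drop requires risk taking. Start the equilibrium at time $t_1$ from $x=e^{Z(t_1,\ell')}$. Put $\mathsf Y=Y^1(t,X(t))$ and $y=e^{\ell'}$. By the martingale property,
\[
\E[\mathsf Y]=y,\qquad \E[\Phi(t,\mathsf Y)]=\Phi(t_1,y).
\]
Since $X$ is a $\mathbb Q$-supermartingale, $\mathbb Q(X(t)\le2x)\ge1/2$. The density of $\mathbb Q$ over $[t_1,t]$ has second moment $e^{T_1}$, so $\mathbb P(X(t)\le2x)\ge e^{-T_1}/4$. On this event $\mathsf Y\le e^{i-1}$ by \eqref{drop}. Using the convexity of $\Phi$ and $\psi(t,i+1)-\psi(t,i)\ge c$, we conclude that
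\begin{align*}
\Phi(t_1,y)-\Phi(t,y)&=\E\big[\Phi(t,\mathsf Y)-\Phi(t,y)-\Phi_y(t,y)(\mathsf Y-y)\big]\\
&\ge c\int_{e^{i-1}}^{e^i}\big[\Phi_y(t,y)-\Phi_y(t,y')\big]\dd y'\ge c\,y\,\Phi_y(t,y)\ge c\,\Phi(t,y).
\end{align*}
Thus $E(\ell')\ge c$, as required.
\end{proof}

\end{document}
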